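\documentclass[11pt]{scrartcl}
\setkomafont{disposition}{\normalfont\bfseries}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=1.8em,label=(\alph*),itemsep=.25ex}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bsig}{\boldsymbol{\sigma}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

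\begin{document}

\title{The Market in the Jungle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Competitive Limits under Free Specialization and Independent Power}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract \ }
We show that allocation by coercion can reproduce the competitive market.
Individuals choose occupations, which determine their feasible trades, and a hierarchy of power then assigns trades by serial dictatorship.
We assume that valuations are smooth, concave and satiable and come from a finite list; that individuals can specialize freely, apart from some trades that they cannot rule out; that power is drawn independently across individuals; and that there is a commons, however small.
As the population grows, every occupational equilibrium, pure or mixed, exact or approximate, approaches on average a competitive equilibrium with lump-sum tribute.
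The strongest are satiated, and the others surrender the value of their seizable wealth and obtain their competitive demands at common prices.
A converse holds for approximate equilibria when occupations do not affect power.
If no wealth is seizable and goods are desirable, the share of the ruling class vanishes and the limit is Walrasian.
If, in addition, trade is active in every direction, technologies are also chosen competitively, even when power can be bought.
In contrast, when factions rise and fall together, tribute can persist in approximate equilibrium without any seizable wealth.
\end{abstract}

\section{Introduction}

This paper asks how much of the performance of a market depends on its institutions.
The natural benchmark is the \emph{jungle} of \citet{PR}, where the strong take from the weak and there are no prices, contracts or property rights.
\citet{CGM}, henceforth CGM, add production and occupational choice to the jungle.
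An occupation determines what an individual can consume and produce, and she chooses it before the hierarchy of power is drawn.
CGM prove that a perfectly competitive market with the same occupations does at least as well as the jungle in the aggregate, and they split the difference into a trade wedge and an occupational wedge.
They give conditions for occupational equilibria of the jungle to exist, but do not characterize them.

We characterize them in large populations when individuals can \emph{specialize freely}.
Each individual has some trades that can always be imposed on her, such as giving up an endowment.
Beyond these, she may choose any convex set of trades as the set of things she is equipped to do.
A weaver who needs wool and bread to make cloth cannot be forced to deliver cloth without them.
Her input requirement works as a price, and it needs no court to enforce it.

There are three main results.
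All assume finitely many smooth, concave valuations with satiation points, power that is independent across individuals, and a commons of fixed size, which may be arbitrarily small.

First, every occupational equilibrium of a large jungle is close to a competitive equilibrium with lump-sum tribute (Theorem~\ref{T:main}).
There is a single price vector and a single cutoff in the hierarchy.
Those ahead of the cutoff are satiated.
Those behind it lose the market value of their seizable wealth, and otherwise receive what they would demand at these prices.
Closeness is measured on average across individuals.
The theorem needs no equilibrium refinement, and it covers mixed and approximate equilibria.
It applies to the uniformly random hierarchy of CGM, to a known hierarchy as in Piccione and Rubinstein, and to hierarchies that individuals can influence by arming.

Second, the converse holds when occupations do not affect power.
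Every competitive equilibrium with tribute in which technologies are chosen optimally is approached by approximate occupational equilibria (Theorem~\ref{T:converse}).
When each individual has one technology, the two theorems give an equivalence between the jungle and the market with tribute.

Third, if no wealth is seizable and goods are desirable, the ruling class is a vanishing share of the population and the outcome is Walrasian (Theorem~\ref{T:walras}).
If trade is also active in every direction, no individual can move prices in the limit, and technologies are chosen competitively.
When in addition one commodity can serve as money, both of the wedges identified by CGM vanish per capita (Corollary~\ref{C:money}).

Independence of power cannot be dropped.
Example~\ref{Ex:factions} has two factions, either of which may come to rule.
Nothing is seizable, yet there are approximate equilibria in which one eighth of the population lives on tribute and the allocation is inefficient.
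The tribute creates the aggregate uncertainty that makes individuals willing to pay it.

Earlier links between jungles and markets use power to determine endowments.
\citet{PR} relate the jungle allocation to competitive prices by taking it as the initial endowment, and \citet{Schwarz} obtains the endowments of a subsequent exchange economy from bargaining under anarchy.
Here no market ever opens, and the competitive trades are themselves carried out by force.
The idea that people adapt what they produce to what rulers can take is familiar from \citet{Scott}.

The closest antecedent is \citet{Wilson}.
In his game, bidders offer trades to a self-interested auctioneer.
He shows that \emph{some} Nash equilibrium yields a core allocation, and that this allocation becomes Walrasian as bidders are replicated.
Our rulers act collectively as such an auctioneer, but their identity and number are endogenous, and our conclusion concerns \emph{all} equilibria.
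Strategic market games with limit orders also deliver Walrasian outcomes \citep{Dubey,DubeySondermann}, using an exchange that collects quotes and enforces trades.
We credit other borrowed ideas where they are used.

Section~\ref{S:setting} presents the model.
Section~\ref{S:prices} shows that the serial dictatorship generates prices.
Section~\ref{S:equilibria} proves the first two results, and Section~\ref{S:comparison} proves the third and shows by example how it can fail.

\section{Setting}\label{S:setting}

There are $n$ individuals and $L\ge2$ commodities.
A \emph{trade} is a vector $z\in\R^L$, with positive coordinates for goods received and negative coordinates for goods supplied.
Let $B$ be the closed Euclidean unit ball.
For a compact set $Z$ and a vector $p$, write
\[
 m(Z,p)\ \equiv\ \min_{z\in Z}\,p\cdot z .
\]
Distances between compact sets are Hausdorff distances.
If $Z$ and $Z'$ are within $\delta$ of each other and $\|p\|=1$, then $|m(Z,p)-m(Z',p)|\le\delta$.

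There is a finite set $K$ of technologies, which we call \emph{crafts}.
Craft $k$ has a valuation $v_k\colon\R^L\to\R$, net of production costs, and an \emph{exposure set} $E_k$ of trades that its holder cannot rule out.
All trades lie in the ball $X=RB$.

\begin{assumption}\label{A:crafts}
For every $k\in K$:
\begin{enumerate}
\item $v_k$ is concave, strictly quasi-concave and continuously differentiable, and attains its maximum at a satiation trade $b_k\gg\zero$;
\item $E_k$ is compact and convex, and contains the box $[\zero,b_k]=\{z:\zero\le z\le b_k\}$;
\item $\{z: v_k(z)\ge\min_{E_k}v_k\}\subset\interior X$.
\end{enumerate}
\end{assumption}

Part (b) says that everyone is able to receive goods.
The leading case is $E_k=[-\omega_k,b_k]$, where $\omega_k\ge\zero$ is an endowment that can be seized.
Part (c) holds whenever $R$ is large, since a concave function with a unique maximizer has bounded upper contour sets.
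Let $\rho>0$ be the smallest coordinate of any $b_k$, and let $\Lambda$ be a common Lipschitz constant for the valuations on $X$.

Individual $i$ has access to a nonempty set of crafts $K_i\subseteq K$.
An \emph{occupation} for her is a pair $\theta=(k,Z)$, where $k\in K_i$ and $Z$ is a compact convex set with $E_k\subseteq Z\subseteq X$.
In the notation of CGM, $v_i(\cdot,\theta)$ equals $v_k$ on $Z$ and $-\infty$ elsewhere.
She chooses from a closed menu $\Theta_i$ of occupations.
The menu is \emph{$\delta$-rich} if, for each of her occupations $(k,Z)$, it contains some $(k,Z')$ with $Z'$ within $\delta$ of $Z$.
When $i$ holds occupation $(k_i,Z_i)$, we abbreviate $v_{k_i},b_{k_i},E_{k_i}$ to $v_i,b_i,E_i$.

A trade profile is \emph{feasible} if $z_i\in Z_i$ for all $i$ and
\begin{equation}\label{Eq:feasible}
 \Bigl\|\sum_{i=1}^n z_i\Bigr\|\ \le\ \varepsilon .
\end{equation}
The constant $\varepsilon>0$ is the size of the \emph{commons}.
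It bounds the total, not the average, and does not grow with $n$.
Condition~\eqref{Eq:feasible} is exact clearing with one additional individual, whose trade set is $\varepsilon B$ and whose valuation is constant, so that her power is irrelevant.
She ensures that zero is interior to the aggregate trade set, as CGM require in their Assumption~1(d).
A small outside trader is also a standard device in market games \citep{DubeyShubik}.

After occupations are chosen, each individual draws a real \emph{score} $s_i$ from an atomless distribution $F_{ik_i}$, independently of the others.
The hierarchy orders individuals by their scores, with the lowest score first.
A common distribution gives the uniformly random hierarchy.
Distributions on disjoint intervals give a known hierarchy.
Dependence on the craft allows for investment in power, as in \citet{Skaperdas}.

Trades are assigned by the serial dictatorship of CGM.
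The first individual keeps the feasible profiles that she likes best, the second keeps those among them that she likes best, and so on.
The constraint set at each stage is nonempty, compact and convex.
By strict quasi-concavity, each stage therefore fixes the trade of the individual who chooses.
We call the resulting profile $(z_i)$ the \emph{outcome}.\footnote{The outcome is a Borel function of occupations and scores, by the measurable maximum theorem applied at each stage.}

A strategy $\sigma_i$ is a Borel lottery on $\Theta_i$, and individuals randomize independently.
Let $\pi_i(\Bsig)=\E\,v_i(z_i)$.
The \emph{mean regret} of the profile $\Bsig$ is
\[
 \avg\Bigl[\,\sup_{\theta\in\Theta_i}\pi_i(\theta,\Bsig_{-i})-\pi_i(\Bsig)\Bigr].
\]
An \emph{occupational equilibrium} is a profile with zero mean regret.

We study sequences of jungles with $n\to\infty$.
The crafts, $R$ and $\varepsilon$ are fixed.
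The sets $K_i$, the menus and the score distributions may vary with $n$, and we usually suppress this dependence.
Assumption~\ref{A:crafts} and the following are maintained throughout.

\begin{assumption}[Free specialization]\label{A:rich}
In the jungle of size $n$, all menus are $\delta_n$-rich, where $\delta_n\to0$.
\end{assumption}

A sequence of profiles is a sequence of \emph{approximate equilibria} if its mean regret tends to zero.
Assumption~\ref{A:rich} allows unrestricted menus.
It also allows finite ones, because the compact convex subsets of $X$ form a compact metric space.
With finite menus, exact occupational equilibria exist for every $n$ by Nash's theorem.

\section{Prices in the Jungle}\label{S:prices}

The results of this section hold at arbitrary occupations.
We take $n>\varepsilon/\rho$, so that it is not feasible to satiate everyone.

\subsection{Prices at a Given Hierarchy}

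Fix occupations and a hierarchy.
The \emph{pivot} is the first individual who does not obtain her satiation trade.
Those ahead of her are \emph{masters}, and those behind her are \emph{subjects}.
The \emph{jungle price} is
\[
 q\ \equiv\ \frac1\varepsilon\sum_{i=1}^n z_i .
\]

\begin{proposition}\label{P:price}
The jungle price is a unit vector, and the following hold.
\begin{enumerate}
\item Every subject $j$ has $q\cdot z_j=m(Z_j,q)$.
\item The trade of the pivot $f$ minimizes $q\cdot z$ on $U_f\equiv\{z\in Z_f: v_f(z)\ge v_f(z_f)\}$.
\item Every individual $i$ has $v_i(z_i)\ge v_i(x)$ for some minimizer $x$ of $q\cdot z$ on $Z_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The pivot maximizes $v_f$ on $Z_f\cap A$, where
\[
 A\ =\ \varepsilon B-\sum_{\text{masters }j}b_j-\sum_{\text{subjects }j}Z_j .
\]
The set $A$ is convex and has nonempty interior, and $b_f\notin A$.
No point of $U_f$ is interior to $A$, because a small move from such a point toward $b_f$ would be feasible and strictly better than $z_f$.
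Hence there is a unit vector $p$ with $p\cdot u\ge p\cdot a$ for all $u\in U_f$ and $a\in A$.
Since $z_f$ belongs to both sets, it minimizes $p\cdot z$ on $U_f$ and maximizes it on $A$.

A sum maximizes a linear function on a sum of sets only if each term does so on its own set.
Thus $\sum_iz_i=\varepsilon p$, and each subject's trade minimizes $p\cdot z$ on her trade set.
This gives $q=p$, (a) and (b).

Part (c) is clear for masters and subjects.
For the pivot, take any minimizer $x$ on $Z_f$.
Either $v_f(x)<v_f(z_f)$, or $x\in U_f$, in which case $z_f$ is itself a minimizer by (b).
\end{proof}

So the hierarchy extracts as much as it can from every subject, and values what it extracts at common prices.
The next result bounds the effect of one subject on these prices, uniformly in $n$ and in the occupations of the others.

\begin{proposition}\label{P:impact}
Suppose that individual $i$ replaces $Z_i$ by $Z_i'$, all else being fixed, and that she is a subject in both outcomes.
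The prices $q$ and $q'$ before and after the change satisfy
\[
 \frac\varepsilon2\,\|q-q'\|^2\ \le\
 \max\bigl\{m(Z_i,q)-m(Z_i',q),\ m(Z_i',q')-m(Z_i,q')\bigr\}.
\]
\end{proposition}

\begin{proof}
Let the outcomes be $(z_j)$ and $(z_j')$, with pivots $f$ and $f'$.
The claim is symmetric in the two outcomes.
We may therefore assume that $f$ is ahead of $f'$, or that $f=f'$ and $v_f(z_f')\ge v_f(z_f)$.
In both cases $z_f'\in U_f$, and $z_j'=z_j$ for all $j$ ahead of $f$.
Proposition~\ref{P:price} then gives $q\cdot z_j\le q\cdot z_j'$ for every $j\ne i$.
Hence
\[
 \frac\varepsilon2\|q-q'\|^2=\varepsilon\,q\cdot(q-q')=\sum_jq\cdot(z_j-z_j')
 \le q\cdot(z_i-z_i')\le m(Z_i,q)-m(Z_i',q).\qedhere
\]
\end{proof}

A subject can steer the hierarchy toward a set of trades $T$ by making it slightly more profitable than anything in her exposure set.

\begin{lemma}\label{L:offer}
Let $E,T\subseteq X$ be compact and convex, and let $Z$ be within $\delta$ of $\conv(E\cup T)$.
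If $\|p\|=1$ and $m(T,p)\le m(E,p)-\zeta$ for some $\zeta>0$, then every minimizer of $p\cdot z$ on $Z$ is within $(1+4R/\zeta)\delta$ of $T$.
\end{lemma}

\begin{proof}
A minimizer is within $\delta$ of a point $x=(1-\lambda)t+\lambda e$, with $t\in T$, $e\in E$ and $\lambda\in[0,1]$.
Then $m(T,p)+\lambda\zeta\le p\cdot x\le m(T,p)+2\delta$.
Thus $\|x-t\|\le2R\lambda\le4R\delta/\zeta$.
\end{proof}

\subsection{Large Jungles}

Fix a strategy profile in each jungle.
Let $G(s)=\frac1n\sum_i\Prob(s_i\le s)$, and call $r_i=G(s_i)$ the \emph{rank} of $i$.
Since $G$ is continuous,
\begin{equation}\label{Eq:ranks}
 \avg\Prob(r_i\le a)\ =\ a,\qquad\text{for all }a\in[0,1].
\end{equation}
The ranks are independent and atomless, so they are almost surely distinct.
We keep $G$ fixed when we consider deviations.

As in large assignment problems \citep{CheKojima}, the rank at which resources run out is nearly deterministic.
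The price need not be, because the aggregate trade set may have kinks.
What is true is that most subjects' trades are nearly cheapest at all the prices that can arise.

\begin{proposition}\label{P:large}
There are cutoffs $\alpha_n\in[0,1]$, numbers $\gamma_n\to0$, nonempty compact sets $Q_n$ of unit vectors, and events $\Omega_n$ with $\Prob(\Omega_n)\to1$, such that the following hold for large $n$.
\begin{enumerate}
\item On $\Omega_n$, the jungle price belongs to $Q_n$ and the pivot's rank is within $\gamma_n$ of $\alpha_n$.
This remains true after any change in the occupation and score of any one individual.
\item $\limsup\alpha_n<1$, and $p\cdot b_k\ge m(E_k,p)+c$ for all $p\in Q_n$ and $k\in K$, where $c=\rho^2/(2R+2\rho)$.
\item Let $S_i=\Omega_n\cap\{r_i>\alpha_n+\gamma_n\}$ and $D_i=\max_{p\in Q_n}[\,p\cdot z_i-m(Z_i,p)]$.
Then $\frac1n\sum_i\E[\one_{S_i}D_i]\to0$.
\end{enumerate}
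\end{proposition}

\begin{proof}
For $a\in[0,1]$ and $\|p\|=1$, define
\[
 H(a,p)=\frac1n\sum_{j=1}^n\bigl[\one_{\{r_j\le a\}}\,p\cdot b_j+\one_{\{r_j>a\}}\,m(Z_j,p)\bigr],
 \qquad \bar H(a,p)=\E\,H(a,p).
\]
The summands are independent and bounded by $R$ in absolute value.
Both functions are nondecreasing in $a$ and $R$-Lipschitz in $p$, and by \eqref{Eq:ranks}, $\bar H$ is $2R$-Lipschitz in $a$.
Chebyshev's inequality on a finite grid therefore shows that $\sup|H-\bar H|\to0$ in probability.
Choose $\xi_n\to0$, with $\xi_n\ge(\varepsilon+4R)/n$, so that
\[
 \Omega_n=\bigl\{\sup|H-\bar H|\le\xi_n\text{ and the ranks are distinct}\bigr\}
\]
has probability tending to one.
Call $(a,p)$ a \emph{candidate} if $\bar H(a,p)\ge-2\xi_n$ and $\bar H(a,p')\le2\xi_n$ for every unit vector $p'$.
Let $Q_n$ be the compact set of prices that occur in candidates.

Take a realization in $\Omega_n$, and change the occupation and score of at most one individual.
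Let $a$ be the rank of the resulting pivot, and $q'$ the resulting price.
Apart from the changed individual and at most one other, everyone is a master with $r_j<a$ or a subject with $r_j>a$.
By \eqref{Eq:feasible} and Proposition~\ref{P:price}(a),
\[
 nH(a,p)\le\varepsilon+4R\quad\text{for all unit }p,\qquad nH(a,q')\ge\varepsilon-4R .
\]
So $(a,q')$ is a candidate.
In particular, candidates exist.
Let $\alpha_n$ be the cutoff of any one of them.

Next let $(a,p)$ be any candidate, and split $p=p^+-p^-$ into its positive and negative parts.
Then
\begin{equation}\label{Eq:positive}
 -2\xi_n\ \le\ \max_k\,p\cdot b_k\ \le\ R\|p^+\|-\rho\|p^-\|\ \le\ (R+\rho)\|p^+\|-\rho .
\end{equation}
For large $n$ this gives $\rho\|p^+\|\ge c$.
Since $E_k\supseteq[\zero,b_k]$, we obtain $p\cdot b_k-m(E_k,p)\ge p^+\cdot b_k\ge c$.
By \eqref{Eq:ranks}, it follows that $\bar H(a',p)\ge\bar H(a,p)+c(a'-a)$ for all $a'>a$.
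Any two candidate cutoffs thus differ by at most $\gamma_n\equiv4\xi_n/c$.
At the first coordinate vector $p'$ we also have $2\xi_n\ge\bar H(\alpha_n,p')\ge\alpha_n\rho-(1-\alpha_n)R$.
This proves (a) and (b).

For (c), fix $p\in Q_n$ and a realization in $\Omega_n$ whose pivot has rank $a$.
Since $p$ occurs in a candidate with cutoff within $\gamma_n$ of $a$, we have $\bar H(a,p)\ge-2\xi_n-2R\gamma_n$.
Therefore
\[
 \frac1n\sum_{\text{subjects }j}\bigl[p\cdot z_j-m(Z_j,p)\bigr]
 \ \le\ \frac{\varepsilon+2R}n-H(a,p)\ \le\ 4\xi_n+2R\gamma_n .
\]
Each summand is nonnegative and $2R$-Lipschitz in $p$.
For each $\zeta>0$, the set $Q_n$ contains a $\zeta$-net with at most $N(\zeta)$ points, where $N(\zeta)$ does not depend on $n$.
Adding over the net gives
\[
 \avg\one_{S_i}D_i\ \le\ 2R\zeta+N(\zeta)(4\xi_n+2R\gamma_n).
\]
Let $n\to\infty$ and then $\zeta\to0$.
\end{proof}

\section{Occupational Equilibria in Large Jungles}\label{S:equilibria}

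At a unit price vector $p$, the market value of the seizable wealth of craft $k$ is $\tau_k(p)\equiv-m(E_k,p)\ge0$.
We call it her \emph{tribute}.
If $E_k=[-\omega_k,b_k]$ and $p\ge\zero$, it equals $p\cdot\omega_k$.
Define competitive demand and indirect utility after tribute by
\[
 d_k(p)\equiv\arg\max\{v_k(z): p\cdot z\le-\tau_k(p)\},\qquad V_k(p)\equiv v_k(d_k(p)).
\]
The budget set meets $E_k$, so $V_k(p)\ge\min_{E_k}v_k$.
By Assumption~\ref{A:crafts} and Berge's theorem, $d_k$ is a continuous function with values in $\interior X$.
The gradient $\nabla v_k(d_k(p))$ is a nonnegative multiple of $p$.
If $b_k$ is not affordable, the multiple is positive and the budget constraint binds.

\begin{definition}\label{D:tribute}
Given a strategy profile in each jungle, unit vectors $q_n$ and cutoffs $\alpha_n$, let
\[
 z_i^*\ \equiv\ \begin{cases} b_i & \text{if } r_i\le\alpha_n,\\ d_{k_i}(q_n)&\text{if } r_i>\alpha_n.\end{cases}
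\]
The sequence $(q_n,\alpha_n)$ is an \emph{asymptotic competitive equilibrium with tribute} if $\frac1n\sum_i\E z_i^*\to\zero$.
The outcomes of the jungle \emph{approach} it if $\frac1n\sum_i\E\|z_i-z_i^*\|\to0$.
\end{definition}

Any trade other than $z_i^*$ that $i$ weakly prefers to $z_i^*$ costs strictly more at $q_n$.
So, given the crafts, $(z_i^*)$ is Pareto efficient among all trade profiles with the same total.
This is stronger than the efficiency that the serial dictatorship guarantees, which is relative to the chosen trade sets.

\subsection{The Competitive Limit}

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:crafts} and~\ref{A:rich}, the outcomes of every sequence of approximate equilibria approach an asymptotic competitive equilibrium with tribute $(q_n,\alpha_n)$.
Moreover, the jungle price satisfies $\E\|q-q_n\|\to0$.
\end{theorem}

The proof uses two deviations.
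By offering an entire upper contour set, as in the truthful strategies of \citet{BW}, a subject secures her competitive payoff at the price in $Q_n$ that is worst for her.
This leaves room for a spread, with buyers paying high prices, sellers receiving low ones, and masters keeping the difference.
The second deviation closes the spread.
A subject keeps her usual trade and adds a small option, which the hierarchy takes up when prices are favorable.
Proposition~\ref{P:impact} ensures that adding the option does not make those prices disappear.

\begin{proof}
Take $\alpha_n,\gamma_n,Q_n,\Omega_n,S_i,D_i$ from Proposition~\ref{P:large}, and let $M_i=\Omega_n\cap\{r_i<\alpha_n-\gamma_n\}$.
Whatever trade set she substitutes for her own, $i$ is a master on $M_i$ and a subject on $S_i$.
Let $N_i$ be the complement of $M_i\cup S_i$.
By \eqref{Eq:ranks}, $\frac1n\sum_i\Prob(N_i)\to0$.

\smallskip\noindent\emph{Step 1. Regular pairs.}
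Let $\phi_i=\E[q\mid\theta_i,s_i]-\E q$.
By independence, the $\phi_i$ are the projections of $q-\E q$ on mutually orthogonal subspaces of $L^2$.
Bessel's inequality gives $\sum_i\E\|\phi_i\|^2\le1$, and so $\frac1n\sum_i\E\|\phi_i\|\le n^{-1/2}$.\footnote{This is the usual bound on average influence; see \citet{MP}.}

Write $\Prob_\theta$ and $\E_\theta$ for probability and expectation given $\theta_i=\theta$, and define
\[
 \operatorname{err}(i,\theta)=
 \Bigl[\sup_{\theta'\in\Theta_i}\pi_i(\theta',\Bsig_{-i})-\pi_i(\theta,\Bsig_{-i})\Bigr]
 +\Prob_\theta(N_i)+\E_\theta[\one_{S_i}D_i]+\E_\theta\|\phi_i\| .
\]
All four terms are nonnegative.
When $i$ is drawn uniformly and $\theta$ is drawn from $\sigma_i$, the mean of $\operatorname{err}$ tends to zero.
Choose $\beta_n>0$ with $\beta_n\to0$ so that this mean is at most $\beta_n^3$.
Call $(i,\theta)$ \emph{regular} if $\operatorname{err}(i,\theta)\le\beta_n^2$ and $\Prob_\theta(S_i)\ge\beta_n$.
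Markov's inequality gives
\begin{equation}\label{Eq:irregular}
 \avg\Prob\bigl(S_i\text{ occurs and }(i,\theta_i)\text{ is not regular}\bigr)\ \le\ 2\beta_n .
\end{equation}
Since $\limsup\alpha_n<1$, regular pairs exist for all large $n$.

Along an arbitrary subsequence, choose for each $n$ an arbitrary regular pair $(i,\theta)$, with $\theta=(k,Z^n)$.
Write $\hat\Prob$ and $\hat\E$ for $\Prob_\theta$ and $\E_\theta$ conditional on $S_i$.
Let $y_n=\hat\E z_i$.
Then $y_n\in Z^n$ and $\hat\E D_i\le\beta_n$, so
\begin{equation}\label{Eq:cheap}
 p\cdot y_n\ \le\ m(Z^n,p)+\beta_n,\qquad\text{for all }p\in Q_n.
\end{equation}
Pass to a further subsequence along which $k$ is constant, $y_n\to y$, $Q_n\to Q$ and $\hat\E v_k(z_i)\to\bar v$.
Jensen's inequality and \eqref{Eq:cheap} give
\begin{equation}\label{Eq:afford}
 \bar v\le v_k(y),\qquad p\cdot y\le m(E_k,p)\quad\text{for all }p\in Q .
\end{equation}

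\smallskip\noindent\emph{Step 2. A class of deviations.}
Let $T\subset\interior X$ be compact and convex, with $m(T,p)\le m(E_k,p)$ for all $p\in Q$.
Let $\eta>0$ satisfy $T+\eta B\subseteq X$.
We say that $i$ \emph{offers $T$ with margin $\eta$} if she keeps her craft and chooses a set $\tilde Z^n$ from her menu within $\delta_n$ of $\conv(E_k\cup(T+\eta B))$.
Her score distribution is unchanged, so we evaluate this deviation at the same realized scores.
Denote her new trade by $z_i'$ and the new price by $q'$.

For large $n$, we have $m(T+\eta B,p)\le m(E_k,p)-\eta/2$ for all $p\in Q_n$.
On $S_i$, she is still a subject and $q'\in Q_n$.
By Lemma~\ref{L:offer},
\begin{equation}\label{Eq:accepted}
 \operatorname{dist}(z_i',\,T+\eta B)\to0,\qquad\text{uniformly on }S_i .
\end{equation}
The deviation leaves her trade unchanged on $M_i$, and costs her at most $2R\Lambda$ on $N_i$.
Regularity therefore implies $\hat\E[v_k(z_i')-v_k(z_i)]\le(1+2R\Lambda)\beta_n$.
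Hence
\begin{equation}\label{Eq:nogain}
 \limsup\,\hat\E\,v_k(z_i')\ \le\ \bar v .
\end{equation}

\smallskip\noindent\emph{Step 3. The trade is a competitive demand.}
Let $p^*$ minimize $V_k$ on $Q$, and let $T=\{z:v_k(z)\ge V_k(p^*)\}$.
This set lies in $\interior X$ and contains $d_k(p)$ for every $p\in Q$, so it can be offered.
By \eqref{Eq:accepted} and \eqref{Eq:nogain}, $\bar v\ge V_k(p^*)-\Lambda\eta$ for every small $\eta$.
By \eqref{Eq:afford}, $y$ is affordable at $p^*$ and $\bar v\le v_k(y)\le V_k(p^*)$.
Thus
\[
 y=d_k(p^*)\qquad\text{and}\qquad\bar v=v_k(y).
\]
Proposition~\ref{P:large}(b) shows that $b_k$ is not affordable at $p^*$.
So $\nabla v_k(y)$ is a positive multiple of $p^*$.

Choose $p_n\in Q_n$ with $p_n\to p^*$.
We have $p_n\cdot z_i\le m(E_k,p_n)+D_i$ and $\hat\E D_i\to0$.
Any weak limit of the law of $z_i$ under $\hat\Prob$ is therefore supported on the budget set at $p^*$.
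Its mean valuation is $V_k(p^*)$, so it is the point mass at $y$.
Hence
\begin{equation}\label{Eq:demand}
 \hat\E\,\|z_i-d_k(p^*)\|\to0 .
\end{equation}

\smallskip\noindent\emph{Step 4. The price is $p^*$.}
We claim that $\hat\E\|q-p^*\|\to0$.
Otherwise, along a subsequence, the law of $q$ under $\hat\Prob$ converges to a law whose support contains some $p\ne p^*$.
The unit vector $w=(p^*-p)/\|p^*-p\|$ satisfies $p\cdot w<0<p^*\cdot w$.
So there is $\kappa>0$ such that, for large $n$,
\[
 \hat\Prob(q\cdot w<-2\kappa)\ \ge\ \kappa .
\]
Fix $\lambda\in(0,\varepsilon\kappa^2/4)$ so small that $y+\lambda w\in\interior X$ and $\Gamma\equiv v_k(y+\lambda w)-v_k(y)>0$.
Let $T$ be the segment from $y$ to $y+\lambda w$.
By \eqref{Eq:afford}, it can be offered.
Let $i$ offer it with a small margin $\eta<\min\{\lambda,\kappa\Gamma/\Lambda\}$.

We first bound the change in prices on $S_i$.
Since $Z^n$ contains $E_k$ and $y_n$, we have $\tilde Z^n\subseteq Z^n+(\lambda+\eta+o(1))B$.
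Therefore
\[
 m(Z^n,q)-m(\tilde Z^n,q)\ \le\ \lambda+\eta+o(1).
\]
Since $q'\in Q_n$, inequality \eqref{Eq:cheap} gives
\[
 m(\tilde Z^n,q')-m(Z^n,q')\ \le\ q'\cdot y+\delta_n-m(Z^n,q')\ \le\ \|y-y_n\|+\delta_n+\beta_n .
\]
By Proposition~\ref{P:impact}, $\|q-q'\|^2\le4\lambda/\varepsilon<\kappa^2$ on $S_i$ for large $n$.
Consequently $\hat\Prob(q'\cdot w<-\kappa)\ge\kappa$.

By \eqref{Eq:accepted}, on $S_i$ we can write $z_i'=y+tw+\eta x+o(1)$, with $t\in[0,\lambda]$ and $x\in B$.
Concavity gives $v_k(y+tw)\ge v_k(y)$, and thus $v_k(z_i')\ge v_k(y)-\Lambda\eta-o(1)$.
In addition,
\[
 q'\cdot z_i'\ =\ m(\tilde Z^n,q')\ \le\ q'\cdot(y+\lambda w)-\eta+\delta_n ,
\]
which implies $(\lambda-t)(-q'\cdot w)\le o(1)$.
So $t=\lambda-o(1)$ whenever $q'\cdot w<-\kappa$.
All these error terms are uniform on $S_i$.
It follows that
\[
 \liminf\,\hat\E\,v_k(z_i')\ \ge\ v_k(y)+\kappa\Gamma-\Lambda\eta\ >\ \bar v ,
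\]
contradicting \eqref{Eq:nogain}.

\smallskip\noindent\emph{Step 5. All regular pairs face the same price.}
The event $\{r_i>\alpha_n+\gamma_n\}$ depends only on $s_i$, and it differs from $S_i$ by a subset of $N_i$.
Hence
\[
 \|\hat\E q-\E q\|\ \le\ \frac{\E_\theta\|\phi_i\|+2\,\Prob_\theta(N_i)}{\Prob_\theta(S_i)}\ \le\ 2\beta_n .
\]
By Step~4, $\E q\to p^*$ along our subsequence.
The initial subsequence was arbitrary, so $\|\E q\|\to1$ along the whole sequence.
Put $q_n=\E q/\|\E q\|$.
Then $\E\|q-q_n\|^2=2-2\|\E q\|\to0$.

The regular pairs were also arbitrary.
So \eqref{Eq:demand} and the continuity of demand imply that $\hat\E\|z_i-d_k(q_n)\|\to0$ uniformly over regular pairs.
On $M_i$ we have $z_i=z_i^*$.
The events $N_i$ and those in \eqref{Eq:irregular} have vanishing average probability.
Thus $\frac1n\sum_i\E\|z_i-z_i^*\|\to0$.
Together with \eqref{Eq:feasible}, this gives $\frac1n\sum_i\E z_i^*\to\zero$.
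\end{proof}

\begin{example}
Suppose that each individual has one craft, with $v_k(z)=-\frac12\|z-b_k\|^2$ and $E_k=[-\omega_k,b_k]$, and that the hierarchy is uniform.
Let the population means of $b_i$ and $\omega_i$ converge to $\bar b$ and $\bar\omega$.
Demand is $d_k(p)=b_k-(p\cdot b_k+\tau_k(p))\,p$.
Clearing then forces
\[
 q_n\to\frac{\bar b}{\|\bar b\|},\qquad
 \alpha_n\to\frac{\bar b\cdot\bar\omega}{\bar b\cdot(\bar b+\bar\omega)} .
\]
All equilibria thus have the same limit, and the share of masters falls to zero with seizable wealth.
\hfill$\diamond$
\end{example}

\subsection{The Converse}

To construct equilibria we use trade sets that are rounded at the intended trade.
Such sets pin down the jungle price.

\begin{lemma}\label{L:round}
Consider a sequence of pure profiles, unit vectors $q_n$, cutoffs $\alpha_n'$ with $\limsup\alpha_n'<1$, and trades $y_i\in X$.
Suppose that
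\[
 \avg\bigl[\Prob(r_i\le\alpha_n')\,b_i+\Prob(r_i>\alpha_n')\,y_i\bigr]\to\zero .
\]
Suppose also that for some $\kappa>0$, uniformly in $i$ and in unit vectors $p$,
\[
 m(Z_i,p)\le p\cdot y_i-\kappa\|p-q_n\|^2+o(1),\qquad m(Z_i,q_n)\ge q_n\cdot y_i-o(1).
\]
Then Proposition~\ref{P:large} holds with the cutoffs $\alpha_n'$ and with $\max_{p\in Q_n}\|p-q_n\|\to0$.
\end{lemma}

\begin{proof}
The hypotheses give $\bar H(\alpha_n',q_n)\ge-o(1)$ and, uniformly in $p$,
\[
 \bar H(\alpha_n',p)\ \le\ -\kappa(1-\alpha_n')\|p-q_n\|^2+o(1).
\]
In the proof of Proposition~\ref{P:large}, we may replace $\xi_n$ by any larger sequence that tends to zero.
Do so in such a way that $(\alpha_n',q_n)$ is a candidate, and select $\alpha_n'$ as the cutoff.
Every $p\in Q_n$ then has $\bar H(\alpha_n',p)\ge-2\xi_n-2R\gamma_n$, and the claim follows.
\end{proof}

\begin{theorem}\label{T:converse}
Let Assumptions~\ref{A:crafts} and~\ref{A:rich} hold, and suppose that score distributions do not depend on crafts.
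Fix crafts $k_i\in K_i$ in each jungle, and let $(q_n,\alpha_n)$ be an asymptotic competitive equilibrium with tribute for these crafts.
Suppose that each $k_i$ maximizes
\[
 W_{ik}\ \equiv\ \Prob(r_i\le\alpha_n)\,v_k(b_k)+\Prob(r_i>\alpha_n)\,V_k(q_n)
\]
over $k\in K_i$.
Then there is a sequence of pure approximate equilibria with these crafts whose outcomes approach $(q_n,\alpha_n)$.
\end{theorem}

\begin{proof}
Write $d_i=d_{k_i}(q_n)$ and $x_n=\frac1n\sum_i\E z_i^*$, so that $x_n\to\zero$.
The first coordinate of $x_n$ is at least $\alpha_n\rho-(1-\alpha_n)R$, so $\limsup\alpha_n<1$.
Also $q_n\cdot x_n\le\max_kq_n\cdot b_k$.
Arguing as in \eqref{Eq:positive}, for large $n$ we obtain
\[
 q_n\cdot(b_i-d_i)\ \ge\ q_n\cdot b_i-m(E_i,q_n)\ \ge\ c .
\]

Fix a small $\eta>0$.
Below, $C$ denotes constants that do not depend on $\eta$, $i$ or $n$.
We raise the cutoff to $\alpha_n'=\alpha_n+\eta$, and have the subjects share the cost of the additional masters.
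Define
\[
 e_n=\frac1{n(1-\alpha_n')}\sum_{i=1}^n\Prob(\alpha_n<r_i\le\alpha_n')\,(b_i-d_i),
 \qquad y_i=d_i-e_n .
\]
By \eqref{Eq:ranks}, $\|e_n\|\le C\eta$ and $q_n\cdot e_n\ge c\eta$, and the average in the first hypothesis of Lemma~\ref{L:round} equals $x_n$.

Let $T_i=y_i+\eta q_n+\eta B$.
This ball lies in $X$ for small $\eta$, because demands lie in a compact subset of $\interior X$.
For unit vectors $p$,
\[
 m(T_i,p)=p\cdot y_i-\tfrac\eta2\|p-q_n\|^2,\qquad m(T_i,q_n)\le m(E_i,q_n)-c\eta .
\]
Let $i$ choose craft $k_i$ and a set within $\delta_n$ of $\conv(E_i\cup T_i)$.
Lemma~\ref{L:round} applies.
On $\Omega_n$, the price is $q_n+o(1)$ and the pivot's rank is $\alpha_n+\eta+o(1)$, uniformly over unilateral deviations.

Consider an individual who does not deviate.
On $\Omega_n$, she obtains $b_i$ if $r_i\le\alpha_n$.
If $r_i>\alpha_n+2\eta$, Lemma~\ref{L:offer} places her trade within $o(1)$ of $T_i$, and so within $C\eta+o(1)$ of $d_i$.
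Let $\nu_i=\Prob(\alpha_n<r_i\le\alpha_n+2\eta)$.
Then $\E\|z_i-z_i^*\|\le C(\eta+\nu_i)+o(1)$, and her payoff is at least $W_{ik_i}-C(\eta+\nu_i)-o(1)$.

Suppose instead that she deviates to an occupation with craft $k$.
She never obtains more than $v_k(b_k)$.
On $\Omega_n\cap\{r_i>\alpha_n+2\eta\}$ she is a subject, so her trade satisfies $q'\cdot z_i'\le m(E_k,q')$ and is worth at most $V_k(q')=V_k(q_n)+o(1)$.
Her payoff is thus at most $W_{ik}+C\nu_i+o(1)$.

Since $W_{ik}\le W_{ik_i}$ and $\frac1n\sum_i\nu_i=2\eta$, both the mean regret and $\frac1n\sum_i\E\|z_i-z_i^*\|$ are at most $C\eta+o(1)$.
Letting $\eta$ tend to zero sufficiently slowly with $n$ completes the proof.
\end{proof}

If each individual has one craft, the conditions on scores and on $W_{ik}$ are vacuous.
The outcomes of approximate equilibria are then, asymptotically, exactly the competitive equilibria with tribute.

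\section{The Jungle and the Market Compared}\label{S:comparison}

\subsection{The Walrasian Case}

We now suppose that nothing can be taken from an individual unless she has equipped herself to supply it.
The hierarchy retains full control over every trade that she has made feasible.

\begin{assumption}\label{A:nowealth}
For every $k\in K$, $E_k=[\zero,b_k]$, and $\partial v_k(z)/\partial z_\ell>0$ whenever $z_\ell\le0$.
\end{assumption}

Given the prices $q_n$ of Theorem~\ref{T:main}, we say that \emph{trade is active in every direction} if
\begin{equation}\label{Eq:active}
 \liminf_{n\to\infty}\ \min_{\|p\|=1,\ p\cdot q_n=0}\ \avg\E\,\bigl|p\cdot d_{k_i}(q_n)\bigr|\ >\ 0 .
\end{equation}
With two goods and no tribute, this says that the volume of trade per capita stays away from zero.

\begin{theorem}\label{T:walras}
Let Assumptions~\ref{A:crafts}--\ref{A:nowealth} hold.
Take any sequence of approximate equilibria, and let $(q_n,\alpha_n)$ be as constructed in Theorem~\ref{T:main}.
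\begin{enumerate}
\item We have $\alpha_n\to0$. For large $n$, $q_n\gg\zero$ and all tributes are zero, so that $d_k(q_n)$ is ordinary Walrasian demand. Moreover,
\[
 \avg\E\,\|z_i-d_{k_i}(q_n)\|\to0\qquad\text{and}\qquad\avg\E\,d_{k_i}(q_n)\to\zero .
\]
\item Suppose that trade is active in every direction.
Then $\|q-q_n\|\to0$ in probability, uniformly over all unilateral deviations.
Every individual can secure $\max_{k\in K_i}V_k(q_n)-o(1)$, uniformly in $i$, and crafts are chosen competitively:
\[
 \avg\E\Bigl[\max_{k\in K_i}V_k(q_n)-V_{k_i}(q_n)\Bigr]\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $p$ be a limit point of $(q_n)$, and suppose that $p_\ell\le0$.
Since $\nabla v_k(d_k(p))$ is a nonnegative multiple of $p$, Assumption~\ref{A:nowealth} implies that $d_k(p)$ has a positive $\ell$th coordinate, for every $k$.
The same is true of $b_k$.
This contradicts $\frac1n\sum_i\E z_i^*\to\zero$.
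Hence $q_n\gg\zero$ for large $n$.

It follows that $\tau_k(q_n)=0$, $q_n\cdot b_k\ge\rho$ and $q_n\cdot d_k(q_n)=0$.
Therefore $\rho\,\alpha_n\le q_n\cdot\frac1n\sum_i\E z_i^*\to0$.
The remaining claims follow from Theorem~\ref{T:main}.

(b) Write $d_i=d_{k_i}(q_n)$.
Since $\zero\in Z_i$, every $p\in Q_n$ satisfies $p\cdot z_i\le D_i$.
By (a), the events $S_i$ have average probability tending to one.
Proposition~\ref{P:large}(c) and part (a) then give $\frac1n\sum_i\E(p\cdot d_i)^+\to0$, uniformly on $Q_n$.
As mean demand vanishes, $\frac1n\sum_i\E|p\cdot d_i|\to0$ uniformly on $Q_n$ as well.

Now $q_n\cdot d_i=0$.
By \eqref{Eq:active}, the component of $p\in Q_n$ orthogonal to $q_n$ tends uniformly to zero.
So $p$ is close to $q_n$ or to $-q_n$.
The second case is excluded by Proposition~\ref{P:large}(b), because $m(E_k,-q_n)=-q_n\cdot b_k$.
Thus $\max_{p\in Q_n}\|p-q_n\|\to0$, and Proposition~\ref{P:large}(a) gives the first claim.

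Fix a small $\eta>0$.
Let $i$ deviate to any craft $k\in K_i$ and a set within $\delta_n$ of $\conv(E_k\cup T)$, where $T=d_k(q_n)+\eta B$.
For large $n$, we have $m(T,p)\le m(E_k,p)-\eta/2$ on $Q_n$.
By Proposition~\ref{P:price}(c) and Lemma~\ref{L:offer}, she obtains at least $V_k(q_n)-\Lambda\eta-o(1)$ on $\Omega_n$, whatever her new score.
Since $\eta$ is arbitrary, this proves the second claim.

Finally, by (a), the mean payoff is $\frac1n\sum_i\E V_{k_i}(q_n)+o(1)$.
The last claim follows from the second, because mean regret vanishes.
\end{proof}

Part (b) is an asymptotic form of perfect competition in the sense of \citet{MO} and CGM.
CGM impose this property on the market, and here it arises in the jungle.
The payoff $V_k$ does not involve the score distribution.
So if some crafts buy power at a fixed cost and are otherwise identical to available ones, only a vanishing share of the population chooses them.

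Part (b) also bears on coexistence, although we do not analyze an entry game.
In an exact equilibrium, no member of such a jungle would gain more than $o(1)$ by leaving for a market with the same crafts and the prices $q_n$.
Her staying requires neither exclusion nor market power.

The market of CGM has a numeraire, which their jungle lacks.
To compare aggregate surplus, let the last commodity serve as money.
Write $z=(x,t)\in\R^{L-1}\times\R$, and suppose that
\begin{equation}\label{Eq:money}
 v_k(x,t)=u_k(x)+\varphi(t),\qquad \varphi(t)\le t,\quad\text{with equality for }t\le M,
\end{equation}
where each $u_k$ is strongly concave.
Thus money is valued linearly up to a holding of $M$.
Let $g^*$ be the maximum of $\sum_iv_{k_i}(z_i)$ over all crafts $k_i\in K_i$ and all trades $z_i\in X$ satisfying \eqref{Eq:feasible}.
No occupational equilibrium of either institution has a larger aggregate payoff.

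\begin{corollary}\label{C:money}
Let Assumptions~\ref{A:crafts}--\ref{A:nowealth} and \eqref{Eq:money} hold, with $M$ above a bound that depends only on the functions $u_k$.
Take any sequence of approximate equilibria.
If each individual has one craft, or if trade is active in every direction, then $\frac1n\bigl(g^*-\sum_i\pi_i\bigr)\to0$.
\end{corollary}

\begin{proof}
Let $M\ge1$, and rescale $q_n$ to the form $(p_n,1)$.
Since mean demand vanishes, for large $n$ some craft $k$ has $d_k(q_n)=(x,t)$ with $t<1$.
For this craft, $p_n=\nabla u_k(x)$ and $u_k(x)\ge u_k(\zero)-1$.
So $\|p_n\|$ has a bound that depends only on the functions $u_k$.
The same is then true of the maximizers $x_k$ of $u_k(x)-p_n\cdot x$.
Take $M$ above the resulting bound on $|p_n\cdot x_k|$.

Then $V_k(q_n)=u_k(x_k)-p_n\cdot x_k$, and hence $v_k(z)\le V_k(q_n)+(p_n,1)\cdot z$ for all $k$ and $z$.
Adding across individuals gives
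\[
 g^*\ \le\ \sum_{i=1}^n\max_{k\in K_i}V_k(q_n)+\varepsilon\|(p_n,1)\| .
\]
By Theorem~\ref{T:walras}, the right side is $\sum_i\pi_i+o(n)$.
Since $\sum_i\pi_i\le g^*$, the result follows.
\end{proof}

The jungle's trade wedge and occupational wedge in CGM are nonnegative, and their sum is at most $g^*-\sum_i\pi_i$.
Under the conditions of the corollary, both vanish per capita.

\subsection{Two Failures of the Walrasian Limit}

The next examples show that neither the commons nor the independence of power can be dropped.
Both have unrestricted menus and one craft per individual, and both satisfy Assumption~\ref{A:nowealth}.

\begin{example}
Let $\varepsilon=0$, and let everyone choose $Z_i=[\zero,b_i]$.
The outcome is autarky.
A deviator can only obtain a trade $z\le\zero$, and then $v_i(z)\le v_i(\zero)$, by concavity and $\nabla v_i(\zero)\gg\zero$.
So autarky is an exact equilibrium for every $n$, however large the gains from trade.
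By Theorem~\ref{T:walras}, any fixed $\varepsilon>0$ removes this failure in large jungles.
\hfill$\diamond$
\end{example}

\begin{example}\label{Ex:factions}
There are two goods and two factions of equal size.
A fair coin decides which faction is on top, and the order within each faction is uniform.
Members of the first faction have the valuation $v(z)=\psi_1(z_1)+\psi_2(z_2)$.
The derivatives are continuous and strictly decreasing, with
\begin{align*}
 \psi_1'(8)&=\tfrac{20}3, & \psi_1'(10)&=1, & \psi_1'(44)&=0,\\
 \psi_2'(-17)&=2, & \psi_2'(-16)&=\tfrac43, & \psi_2'(8)&=0 .
\end{align*}
Their satiation trade is $b=(44,8)$, and $E=[\zero,b]$.
The second faction is the mirror image of the first, in its primitives and in the occupations chosen below.
Write $z^\dagger=(z_2,z_1)$, and take $R$ large.

Let $p=(2,1)$, $p'=(1,2)$, $y=(8,-16)$ and $y'=(10,-17)$.
Direct calculation gives
\begin{gather}
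 \tfrac14b+\tfrac34y+(y')^\dagger=\zero,\qquad p\cdot y=0,\qquad p\cdot y'=3,\qquad p'\cdot y=p'\cdot y'=-24,\label{Eq:ex1}\\
 \tfrac34\nabla v(y)=3p-p',\qquad\nabla v(y')=p'.\label{Eq:ex2}
\end{gather}
We construct approximate equilibria with the following limit.
When the first faction is on top, prices are proportional to $p$, a quarter of its members are masters, and the rest obtain $y$.
When it is at the bottom, prices are proportional to $p'$ and its members obtain $y'$.

For small $\eta>0$, let $y_\eta=y-\eta(1,1)$, and define $y_\eta'$ by
\[
 (\tfrac14+\eta)\,b+(\tfrac34-\eta)\,y_\eta+(y_\eta')^\dagger=\zero .
\]
Then $y_\eta'=y'-\frac\eta4(93,141)+O(\eta^2)$.
Take two discs of radius $\eta^2$, placed so that $y_\eta$ minimizes $p\cdot z$ on the first and $y_\eta'$ minimizes $p'\cdot z$ on the second.
Members of the first faction choose the convex hull of $E$ and the two discs.
We have $p\cdot y_\eta=-3\eta$, $p\cdot y'_\eta=3+O(\eta)$, and $p'\cdot(y_\eta-y_\eta')=\frac{363}4\eta+O(\eta^2)$.
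So, for small $\eta$, the cheapest point of this hull lies in the first disc at prices near $p$, and in the second at prices near $p'$.

Conditional on the coin, the hierarchy is generated by independent scores, uniform on $[0,\frac12]$ for the top faction and on $[\frac12,1]$ for the other.
Lemma~\ref{L:round} applies in each state, with cutoff $\frac18+\frac\eta2$.
Prices converge to $p/\|p\|$ or $p'/\|p'\|$, uniformly over unilateral deviations.
A member of the first faction who does not deviate therefore obtains
\[
 \tfrac18v(b)+\tfrac38v(y)+\tfrac12v(y')+O(\eta)+o(1).
\]

Suppose that she deviates.
Up to $o(1)$, her probabilities of being a master or a subject in each state are unchanged.
Let $x$ and $x'$ be any trades that she obtains as a subject, on the events $\Omega_n$, when her faction is on top and at the bottom.
Her trade set contains $\zero$, $x$ and $x'$, so $p\cdot x\le o(1)$ and $p'\cdot(x'-x)\le o(1)$.
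By concavity, \eqref{Eq:ex1} and \eqref{Eq:ex2},
\[
 \tfrac34\bigl[v(x)-v(y)\bigr]+v(x')-v(y')\ \le\ 3\,p\cdot x+p'\cdot(x'-x)\ \le\ o(1).
\]
Her gain is thus at most $O(\eta)+o(1)$, and the same holds for the second faction.
Letting $\eta\to0$ slowly gives a sequence of approximate equilibria.

In the limit, one eighth of the population is satiated, although prices are positive and no wealth is seizable.
The allocation is also inefficient.
When the first faction rules, the marginal rate of substitution is $5$ among its subjects and $2$ in the other faction.
With the same individuals and a uniform hierarchy, Theorem~\ref{T:walras} makes every limit Walrasian.
Under both rules, each individual is equally likely to occupy every position.
The only difference is that, with factions, individuals rise and fall together.
\hfill$\diamond$
\end{example}

\end{document}
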